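# Bilinear Exponential Family of MDPs: How Many Reward Parameters Does Exploration Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider episodic reinforcement learning with transitions from a bilinear exponential family with $d$ unknown parameters. A convenient way to explore is to plan in the estimated model after perturbing the parameter of a linear reward model, built on arbitrary functions of the transition features. We determine how large this reward model must be. With fewer than $d(d+1)/2$ parameters, every perturbation rule has linear worst-case regret. With exactly $d(d+1)/2$ parameters, quadratic features give regret $\tilde O(dH\sqrt K+\sqrt{dH^3K})$ over $K$ episodes of length $H$, for a parameter of bounded norm. For $d\ge3$, they are the only continuous features of this dimension that avoid linear regret, up to a positive weight. No reward model of polynomial dimension improves this rate by more than logarithmic factors, whereas clipping the quadratic bonus yields the minimax rate $\tilde O(dH\sqrt K)$ for $K\ge H^2$.

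## 1 Introduction

**Exploration through rewards.** A model-based agent must visit situations that its estimated model does not favor. Optimistic algorithms achieve this by optimizing jointly over policies and models, which is usually hard. Ouhamma, Basu and Maillard [OBM22] proposed a simpler design for the bilinear exponential family (BEF). Their algorithm, BEF-RLSVI, keeps the estimated transitions and adds noise to the $d$ reward parameters. It calls a planner once per episode and clips nothing.

**Key challenges.** *The first challenge is that rewards and information aggregate differently.* A planner sees a linear reward model only through the expected reward features of a policy. Information about the transitions depends on second moments. Two policies can therefore look identical under every perturbation while only one of them is informative.

*The second challenge is that the designer has many possible repairs.* She can change the noise, make it adaptive, or replace the reward features by arbitrary nonlinear ones. A useful lower bound must cover all these choices.

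*The third challenge is scale.* Without clipping, a bonus that rewards a small deviation from the explored directions may reward a rare large deviation just as much.

These challenges lead to one question:

> How many **reward parameters** must be perturbed to explore a BEF with $d$ **transition parameters**, and which features should they multiply?

**Our contributions.** Let $D=d(d+1)/2$.

1. *Threshold.* Exactly $D$ parameters are necessary and sufficient (Theorems 2 and 3). The lower bound allows discontinuous features and any adaptive rule for choosing the perturbation.
2. *Uniqueness.* At the threshold, a continuous reward model that avoids linear regret must consist of weighted quadratic forms (Theorem 4).
3. *Price of not clipping.* Above the threshold we find the optimal regret, up to logarithms, for all reward models of polynomial dimension. For long episodes it exceeds the minimax regret by a factor of order $\sqrt{H/d}$, which clipping removes (Theorem 5 and Corollary 6).

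**Table 1.** Regret up to logarithms. The first three rows treat scale parameters as constants. Here $B$ bounds the norm of the parameter and $m$ is the dimension of the reward model.

| Method | Exploration | Regret |
|---|---|---|
| Exp-UCRL [CGM21], SMRL [L+22] | optimization over models | $\sqrt{d^2H^4K}$ |
| PlanEx [WL23], Gaussian dynamics | truncated reward noise | $\sqrt{d^3H^7K}$ |
| BEF-RLSVI [OBM22] | linear reward noise | $\sqrt{d^3H^3K}$ stated; see Proposition 8 |
| This work | any reward model, $m<D$ | at least $HK/d$ |
| This work | best reward model, $D\le m\le\mathrm{poly}(d)$ | $dH\sqrt K+B\sqrt{dH^3K}$, tight |
| This work | clipped quadratic bonus | $dH\sqrt K+dH^2$ |

## 2 Bilinear exponential family and reward models

**Transitions.** We use the model of [CGM21]:
$$P_\theta(ds'\mid s,a)=\exp\big(\psi(s')^\top M_\theta\varphi(s,a)-Z_{s,a}(\theta)\big)\,b_{s,a}(ds'),\qquad M_\theta=\sum_{i=1}^d\theta_iA_i .$$
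The features $\psi,\varphi$, matrices $A_i$, base measures $b_{s,a}$ and reward $r(s,a)\in[0,1]$ are known. The true parameter $\theta^\star$ is not. Put $G_{s,a}=(\varphi(s,a)^\top A_i^\top A_j\varphi(s,a))_{i,j\le d}$.

**Assumption 1.** For some $\kappa,B\ge1$ and all $s,a,\theta$,
$$G_{s,a}\preceq\nabla^2Z_{s,a}(\theta)\preceq\kappa G_{s,a},\qquad \operatorname{tr}G_{s,a}\le1,\qquad\|\theta^\star\|\le B .$$

The smoothness assumptions of [CGM21, OBM22] give this after a linear change of variables. In the notation of [OBM22], $\kappa=\beta^{\mathtt p}/\alpha^{\mathtt p}$ and one can take $B^2=\max\{1,\alpha^{\mathtt p}B_{\mathbb A}^2B_{\varphi,\mathbb A}d\}$.

Initial states are arbitrary, and we assume that optimal policies exist. We study the expected regret
$$\mathcal R(K)=\mathbb E\sum_{k=1}^K(V^\star-V^{\pi_k})(s_1^k).$$
Let $\ell_k$ be the negative log-likelihood of the transitions of episode $k$. For a regularization $\eta>0$, define
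$$\mathcal L_k(\theta)=\frac\eta2\|\theta\|^2+\sum_{t<k}\ell_t(\theta),\qquad\hat\theta_k=\arg\min\mathcal L_k,$$
$$\Gamma_k=\sum_{h=1}^HG_{s_h^k,a_h^k},\qquad\bar G_k=\eta I+\sum_{t<k}\Gamma_t .$$

**Reward models.** A *reward model* is a linear space $\mathcal W$ of bounded Borel functions of the feature vector $\varphi$. Constants do not affect planning, so we normalize $w(0)=0$ and write $m=\dim\mathcal W$.

A *$\mathcal W$-learner* fixes $\eta>0$. In episode $k$ it observes $s_1^k$ and chooses $w_{k,1},\dots,w_{k,H}\in\mathcal W$ by any randomized rule based on the history and the known quantities. It then plays an optimal policy for the transitions $P_{\hat\theta_k}$ and the rewards $r(s,a)+w_{k,h}(\varphi(s,a))$.

**Gaussian instances.** Our lower bounds use a simple subfamily. A state is a pair (label, $y$). The label moves by a known kernel that depends on the current state and action. The next observation is $y\sim\mathcal N(\theta^\top\varphi(s,a),1)$, with $\varphi(s,a)$ in the unit ball $\mathbb B^d$. This is a BEF with $\psi=y$, $G_{s,a}=\varphi\varphi^\top$ and $\kappa=1$. The estimate $\hat\theta_k$ is ridge regression.

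**Remark (scope).** As in [OBM22], a perturbation depends on $(s,a)$ only through $\varphi(s,a)$. Unlike that paper, we keep the base measure of [CGM21], and our lower bounds use it. They do not apply to bonuses that depend on the base measure or on value functions, nor to algorithms that perturb the transitions.

## 3 BEF-Quad: algorithm design and regret bounds

### 3.1 Algorithm design

> **Algorithm 1: BEF-Quad**
>
> **Input:** weight $\lambda>0$, clipping level $C\in\{H,\infty\}$. Set $\eta=d/B^2$.
>
> For $k=1,\dots,K$:
> 1. Compute $\hat\theta_k$ and $\bar G_k$.
> 2. Set $w_k(s,a)=\min\{\lambda\operatorname{tr}(\bar G_k^{-1}G_{s,a}),\,C\}$.
> 3. Play an optimal policy for $P_{\hat\theta_k}$ and the reward $r+w_k$.

When $C=\infty$, the bonus lies in the span of the entries of the symmetric matrix $G_{s,a}$. This is a reward model of dimension at most $D$.

### 3.2 Regret upper bound

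**Theorem 2.** Suppose Assumption 1 holds, and let $\iota=\log(2+KHB^2)$.

(a) With $C=\infty$ and $\lambda=H\sqrt{K/(1+HB^2/d)}$,
$$\mathcal R(K)=O\Big(\kappa^2\iota\big(dH\sqrt K+B\sqrt{dH^3K}\big)\Big).$$

(b) With $C=H$ and $\lambda=H\sqrt K$,
$$\mathcal R(K)=O\Big(\kappa^2\iota\big(dH\sqrt K+dH^2\big)\Big).$$

*Comparison with other bounds.* If the scale parameters of [OBM22] are constants, then $B^2=O(d)$ and (a) is at most $\tilde O(\sqrt{d^2H^3K})$. For known rewards, this is a factor $\sqrt d$ below the bound stated there. Part (b) matches the horizon dependence obtained in [WZLS24] by optimizing over models, while using one ordinary planner call per episode.

### 3.3 Regret lower bounds

In this subsection $H\ge8$ and $\mathcal W$ is a reward model on $\mathbb B^d$.

**Theorem 3 (Threshold).** Suppose $m<D$. For every $K$ and $\eta$ there is a Gaussian instance with two actions and $\|\theta^\star\|=1$ on which every $\mathcal W$-learner with regularization $\eta$ has
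$$\mathcal R(K)\ge\frac{HK}{40d}.$$

**Theorem 4 (Uniqueness).** Suppose $d\ge3$, $m\le D$, and the functions in $\mathcal W$ are continuous. Then at least one of the following holds.

1. There are a Gaussian instance with $\|\theta^\star\|=1$ and a constant $c>0$ such that every $\mathcal W$-learner has $\mathcal R(K)\ge cK$ for all $K$.
2. There is a continuous function $\rho>0$ on $\mathbb B^d\setminus\{0\}$ such that $\mathcal W=\{x\mapsto\rho(x)\,x^\top Qx:\ Q=Q^\top\}$.

The weight $\rho$ cannot be dropped. If it lies between two positive constants, the weighted bonus is within constant factors of the quadratic one, and the proof of Theorem 2(a) still applies.

**Theorem 5 (Price of not clipping).** Suppose $m<\infty$, $7\le n\le d$ and $K\ge B^2dH$. Every $\mathcal W$-learner has, on some Gaussian instance with $\|\theta^\star\|\le B$,
$$\mathcal R(K)\ge\frac{B\sqrt{dH^3K}}{550\,n^2\,(m+1)^{3/(2n)}}.$$
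In particular, if $m<2^d$, the regret is $\Omega\big(B\sqrt{dH^3K}/\log^2(m+2)\big)$.

**Corollary 6.** Let $d\ge7$ and $K\ge\max\{d^2,H^2,B^2dH\}$. The best worst-case regret over Gaussian instances with $\|\theta^\star\|\le B$, using a reward model of dimension at most $m$, is
$$\begin{cases}\Omega(HK/d)&\text{if } m<D,\\ \tilde\Theta\big(dH\sqrt K+B\sqrt{dH^3K}\big)&\text{if } D\le m<2^d,\\ \tilde\Theta\big(dH\sqrt K\big)&\text{if } m=\infty .\end{cases}$$
The hidden factors are polynomial in $\iota$ and, in the second case, in $\log m$.

## 4 Building blocks of the lower bounds

**Twins.** Two probability measures $\mu,\nu$ on $\mathbb B^d$ are *twins* if $\int w\,d\mu=\int w\,d\nu$ for all $w\in\mathcal W$.

**Tests and decoys.** Fix twins $\mu,\nu$, a unit vector $u$, an integer $1\le T\le H/8$ and a margin $\Delta\in(0,1/2)$. Write $x^\perp=x-(u^\top x)u$. The only decision in an episode is at step 1, where the feature is $0$. There are two actions.

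- The *test* draws $x\sim\mu$. The feature is $x$ for the next $T$ steps, then $x^\perp$ for $T$ steps. Subtract the sum of the second group of observations from the sum of the first. The episode is won if this difference has the sign of $u^\top x$, where zero counts as positive.
- The *decoy* draws $x'\sim\nu$ and, independently, $x\sim\mu$. The feature is $x'$ for $T$ steps, then $x^\perp$ for $T$ steps. The episode is won with probability $1/2+\Delta$, by an independent coin.

The label stores the step, the draws and the running sums. From step $2T+2$ on, the feature is $0$, and a won episode pays reward 1 per step. All other rewards are zero. A win is thus worth $H-2T-1\ge H/2$.

Given $x$, the difference computed by the test has law $\mathcal N(T(u^\top\theta)(u^\top x),2T)$. The test therefore wins with probability $f(u^\top\theta)$, where
$$f(t)=\int\Phi\big(t\,|u^\top x|\sqrt{T/2}\big)\,d\mu(x)\tag{1}$$
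and $\Phi$ is the standard normal distribution function. We will use $\Phi(a)\le1/2+|a|/2$, and $\Phi(a)\ge1/2+a/3$ for $a\in[0,1]$.

**Lemma 7.** A $\mathcal W$-learner does not play the test in an episode with $f(u^\top\hat\theta_k)<1/2+\Delta$. In particular, it does not play the test as long as all past features are orthogonal to $u$.

*Proof.* The laws of the features do not depend on $\theta$. At each step, the laws under the two actions are equal or are twins. The expected perturbations thus agree, and the planner strictly prefers the decoy. For the last claim, a ridge estimate lies in the span of the past features, and $f(0)=1/2$. ∎

The same device applies when the reward parameter is also estimated.

**Proposition 8.** For $d=2$ and $H\ge8$, there is a Gaussian instance with Gaussian rewards on which BEF-RLSVI has $\mathcal R(K)\ge0.15(H-3)K$, for every schedule of positive noise variances.

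*Proof.* Take $\theta^\star=u=e_1$, $T=1$, $\mu=(\delta_{e_1}+\delta_{-e_1})/2$ and $\nu=\delta_0$. Use two decoys, winning with probabilities $0.4$ and $0.6$. Give the winning states the feature $e_2$, and let rewards have law $\mathcal N(e_2^\top\varphi,1)$.

Until the test is played, its estimated winning probability is $1/2$. Under a perturbed reward parameter $\tilde\theta$, each action has value $(H-3)\tilde\theta_2$ times its estimated winning probability. Almost surely $\tilde\theta_2\ne0$, so one of the decoys beats the test. The test is never played, although it wins with probability $\Phi(1/\sqrt2)>0.75$. ∎

**Remark.** This instance has a base measure and signed features, so it is formally outside the setting of [OBM22]. However, the optimism proof in Appendix B.2.1 of that paper uses the inequality $\|x\|_{\sum_ia_ia_i^\top}\le\|x\|_{(\sum_ia_i)(\sum_ia_i)^\top}$. This fails even for nonnegative $a_i$: take $a_1=e_1$, $a_2=e_2$ and $x=e_1-e_2$. We use no result from that paper.

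## 5 Theoretical analysis: proof outline

By Lemma 7, a lower bound follows from twins such that $\mu$ is informative about $u$ and $\nu$ is not. We find them in two ways.

### 5.1 Below and at the threshold

**Lemma 9 (Nearly orthogonal twins).** If $m<D$, then for every $\epsilon>0$ there are finitely supported twins $\mu,\nu$ such that $\mu$ is carried by the unit sphere and $|x^\top x'|\le\epsilon$ for all $x\in\operatorname{supp}\mu$ and $x'\in\operatorname{supp}\nu$.

The proof associates to each symmetric matrix a distribution on its approximate top eigenvectors, and applies the Borsuk–Ulam theorem. Theorem 3 follows because a ridge estimate trained on $\nu$ barely moves in the directions of $\mu$.

For Theorem 4, avoiding linear regret forces the expected reward features to determine the span of the visited vectors. Invariance of domain then fixes the dimension of $\mathcal W$ on every subspace. These dimensions leave room only for weighted quadratic forms.

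### 5.2 Above the threshold

**Lemma 10 (Twins near a hyperplane).** Let $\mathcal W$ be a reward model on $\mathbb B^n$ of dimension at most $m$, with $n\ge7$. Put $\Lambda=n^3(m+1)^{3/n}$. For every $\epsilon\in(0,1)$ there are a unit vector $u$ and twins $\mu,\nu$ with
$$\mu\big(|u^\top x|\ne\epsilon\big)\le\Lambda\epsilon^2,\qquad\nu\big(u^\top x\ne0\big)\le\Lambda\epsilon^2 .$$

The reason is that averages over parallel hyperplanes are twice differentiable in a typical direction, even for discontinuous functions. A test at distance $\epsilon$ from the hyperplane can gain order $BH^{3/2}\epsilon$ per episode. Its decoy reveals nothing about $u$ for about $1/(\Lambda\epsilon^2)$ episodes. Placing independent copies in $\lfloor d/n\rfloor$ blocks of coordinates gives Theorem 5.

### 5.3 The upper bound

Pinsker's inequality makes the quadratic bonus optimistic up to a small additive error. The planner collects this bonus in the estimated model, so we must transfer it to the true model. That transfer costs the largest possible bonus times the cumulative prediction error of $\hat\theta_k$. We show that this error is $\tilde O(d)$, which gives the tight dependence on $d$.

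## 6 Related work: exploration bonuses and their geometry

*Reward perturbation.* The closest works are [OBM22] and [WL23]. The latter takes the positive part of a linearly perturbed reward. This operation leaves every fixed finite-dimensional linear space, so its guarantee is consistent with Theorem 3.

*Quadratic bonuses.* These are not new. They appear in linear-quadratic control [AL20, B+26] and in linear bandits [QO26]. Our contribution is their necessity, their uniqueness, and their exact rate in the BEF. The upper bound uses the method of mixtures [APS11], a potential argument in the style of [AW01], and a stopping device similar to the one in [K+20].

*Lower bounds for classes of algorithms.* Existing results concern particular rules, such as linear Thompson sampling [HB20] or ellipsoidal optimism [ZZX26]. We know of no earlier regret bound in terms of the dimension of an arbitrary reward model.

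*Geometry.* Lemma 9 adapts the Bajmóczy–Bárány form of the Borsuk–Ulam theorem [BB79] to positive semidefinite matrices. The dimension count in Theorem 4 is close to an argument in [LNT09] about convex bodies with modular face lattices. Its projection step is in the spirit of characterizations of Veronese varieties [SV13]. The smoothing behind Lemma 10 is a classical property of the Radon transform [N86].

## 7 Conclusion and future work

Exploring through a linear reward model takes $d(d+1)/2$ parameters. At that size the continuous model is essentially unique, and polynomially many further parameters improve the regret only logarithmically. Clipping does improve it. We leave open the corresponding thresholds without a base measure and for reward features that may depend on the whole state-action pair.

# Appendix

## A Regret analysis: lower bounds

### A.1 Proof of Theorem 3

Take $T=1$ and $\Delta=1/(10d)$. Let $\mu,\nu$ come from Lemma 9 with $\epsilon=\eta\Delta/(3K)$. The matrix $\Sigma=\int xx^\top d\mu$ has trace one, so
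$$\iint|u^\top x|\,d\mu(u)\,d\mu(x)\ge\operatorname{tr}\Sigma^2\ge1/d .$$
Choose $u\in\operatorname{supp}\mu$ with $\int|u^\top x|\,d\mu(x)\ge1/d$, and set $\theta^\star=u$. By (1), $f(1)\ge1/2+1/(3\sqrt2d)\ge1/2+2\Delta$. Each decoy episode therefore costs at least $\Delta H/2$.

Generate in advance the data of $K$ decoy episodes. Only the $2K$ observations from steps 2 and 3 can affect the estimate. Each has second moment at most 2. With probability at least $1/2$, the sum of their squares is at most $8K$.

Work on this event, and consider any initial segment of the episodes. Let $X$ be its matrix of features and $y$ its vector of observations. In each episode one feature is orthogonal to $u$ and the other satisfies $|u^\top x'|\le\epsilon$. Hence $\|Xu\|\le\epsilon\sqrt K$. The estimate is $\hat\theta=X^\top(XX^\top+\eta I)^{-1}y$, so
$$|u^\top\hat\theta|\le\|Xu\|\,\|y\|/\eta\le\sqrt8\,\epsilon K/\eta\le\Delta .$$
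Thus $f(u^\top\hat\theta)<1/2+\Delta$. By Lemma 7 and induction, the learner plays the decoy in all $K$ episodes. This gives $\mathcal R(K)\ge\frac12K\cdot\Delta H/2=HK/(40d)$. ∎

### A.2 Proof of Theorem 4

Assume that alternative 1 fails. Let $F:\mathbb B^d\to\mathcal W^*$ be the evaluation map, $F(x)(w)=w(x)$. It is continuous, its values span $\mathcal W^*$, and $F(0)=0$. For a subspace $U\subseteq\mathbb R^d$, put $L_U=\operatorname{span}F(U\cap\mathbb B^d)$.

**Step 1: reward features determine spans.** For finite, possibly empty, sums with positive coefficients, we claim
$$\sum_ia_iF(x_i)=\sum_jb_jF(x_j')\quad\Longrightarrow\quad\operatorname{span}\{x_i\}=\operatorname{span}\{x'_j\}.\tag{2}$$
Otherwise, after exchanging the two sides if needed, some unit vector $u$ is orthogonal to all $x_j'$ but not to all $x_i$. Scale down both sides and add mass at $0$ to obtain twins $\mu,\nu$. Take $\theta^\star=u$, $T=1$ and $\Delta=(f(1)-1/2)/2>0$. All decoy features are orthogonal to $u$. By Lemma 7 the test is never played, which gives alternative 1. This proves (2).

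Moving negative terms to the other side in (2) also shows that $F(x)\in L_U$ only if $x\in U$.

**Step 2: dimensions.** Let $U\subset V$ have dimensions $k$ and $k+1$, and let $l=\dim L_U$. We claim
$$\dim L_V\ge l+k+1.\tag{3}$$
Choose $x_1,\dots,x_l\in U\cap\mathbb B^d$ whose images form a basis of $L_U$. By Step 1 these vectors span $U$. Let $e$ be a unit normal to $U$ in $V$. For $t\in U$, define the rotation $R_t=\exp(et^\top-te^\top)$.

For $t$ in a small ball around $0$, the subspaces $R_tU\subset V$ are distinct, and the vectors $F(R_tx_i)$ remain independent. Let $z_0$ be the sum of $F$ over an orthonormal basis of $V$. Consider the continuous map into $L_V$
$$(t,a,b)\longmapsto\sum_{i=1}^la_iF(R_tx_i)+bz_0,\qquad a\in(0,\infty)^l,\quad b>0 .$$
Suppose $(t,a,b)$ and $(t',a',b')$ have the same image. If $b>b'$, cancel $b'z_0$. Then (2) gives $V=R_{t'}U$, which is false. By symmetry $b=b'$. Now (2) gives $R_tU=R_{t'}U$, so $t=t'$, and independence gives $a=a'$.

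The map is therefore injective, and invariance of domain gives (3).

Sum (3) along a complete flag through any given subspace. Since $1+\dots+d=D\ge m$, all the inequalities are equalities. Thus
$$m=D,\qquad\dim L_U=k(k+1)/2\quad\text{whenever }\dim U=k.\tag{4}$$

**Step 3: functions vanishing on a hyperplane.** Fix a hyperplane $U$, and let $F_U$ be $F$ modulo $L_U$. By (4), its target has dimension $d$. It is nonzero off $U$ and maps each line through the origin into a line. It thus induces a continuous map $g$ from $\mathbb{RP}^{d-1}\setminus\mathbb P(U)$ to a projective space of dimension $d-1$.

Take nonparallel $x,x'\in\mathbb B^d\setminus U$, spanning a plane $P$, and a unit vector $x_0\in P\cap U$. A nontrivial linear relation among $F(x),F(x'),F(x_0)$, with its terms separated by sign, would contradict (2). By (4), these three vectors form a basis of $L_P$. Hence
$$F_U(P\cap\mathbb B^d)\subseteq\operatorname{span}\{F_U(x),F_U(x')\}.\tag{5}$$
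So $g$ maps lines into lines.

Next let $x_1,\dots,x_d\in\mathbb B^d\setminus U$ be a basis of $\mathbb R^d$. A dense set of vectors in $\operatorname{span}(x_1,\dots,x_{j+1})$ lie in a plane spanned by $x_{j+1}$ and a vector of $\operatorname{span}(x_1,\dots,x_j)\setminus U$. By (5), continuity and induction on $j$, the vectors $F_U(x_1),\dots,F_U(x_d)$ span the whole target. They are therefore independent. Any two nonparallel vectors off $U$ extend to such a basis, so $g$ is injective.

We now use the local fundamental theorem of projective geometry [S95]:

> For $N\ge2$, a continuous injective map from a connected open subset of $\mathbb{RP}^N$ to $\mathbb{RP}^N$, which maps the intersection of its domain with each line into a line, is the restriction of a projective linear isomorphism.

Consequently, off $U$, the map $F_U$ is an invertible linear map times a continuous nonvanishing scalar function $\rho_U$. Dually, the members of $\mathcal W$ that vanish on $U$ are exactly the functions equal off $U$ to
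$$\rho_U(x)\,v^\top x,\qquad v\in\mathbb R^d.\tag{6}$$

**Step 4: gluing.** Let $U_i=\{x:x_i=0\}$ and $\rho_i=\rho_{U_i}$. For $i\ne j$, (4) gives
$$\dim(L_{U_i}+L_{U_j})\le d(d-1)-\frac{(d-1)(d-2)}2=D-1 .$$
So some nonzero $w\in\mathcal W$ vanishes on both hyperplanes. By (6), where $x_ix_j\ne0$, it is a nonzero multiple of $\rho_i(x)x_j$ and also of $\rho_j(x)x_i$.

Rescale each $\rho_i$ so that $\rho_i(x)/x_i=\rho_1(x)/x_1$ where $x_1x_i\neq0$. By continuity, the functions $\rho_i(x)/x_i$ agree on all overlaps of their domains. They define a continuous nonvanishing function $\rho$ on $\mathbb B^d\setminus\{0\}$. This set is connected, so we may take $\rho>0$.

By (6), $\mathcal W$ contains all the functions $\rho(x)x_ix_j$. They span a space of dimension $D$, which must equal $\mathcal W$. ∎

### A.3 Proof of Theorem 5

Choose $J=\lfloor d/n\rfloor\ge d/(2n)$ disjoint blocks of $n$ coordinates. Put
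$$\delta=\frac J{2K},\qquad\epsilon=\sqrt{\delta/\Lambda},\qquad T=\lfloor H/8\rfloor,\qquad a=B\epsilon\sqrt{T/2},\qquad\Delta=a/12 .$$
The condition on $K$ gives $\delta\le1/2$ and $a\le1$.

Apply Lemma 10 to the restriction of $\mathcal W$ to each block, obtaining $(u_j,\mu_j,\nu_j)$ for $j\le J$. At the initial state, offer all $J$ tests and all $J$ decoys.

Under $\theta^\star=Bu_j$, test $j$ wins with probability at least $1/2+(1-\delta)a/3\ge1/2+2\Delta$. Every other action wins with probability at most $1/2+\Delta$. An episode without test $j$ thus costs at least $\Delta H/2$.

Let $E_j$ be the event that a feature not orthogonal to $u_j$ is drawn during the $K$ episodes. By Lemma 7, test $j$ is not played before such a draw. The first such draw must therefore come from $\nu_j$. Up to and including that draw, the history has the same law under $Bu_j$ as under $0$. If $N_j$ counts the plays of decoy $j$, then
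$$\mathbb P_{Bu_j}(E_j)=\mathbb P_0(E_j)\le\delta\,\mathbb E_0N_j .$$
The right-hand sides sum to at most $\delta K=J/2$. So $\mathbb P_{Bu_j}(E_j)\le1/2$ for some $j$. For this parameter, using $T\ge H/16$,
$$\mathcal R(K)\ge\frac{KH\Delta}4=\frac{KHB}{48}\sqrt{\frac{JT}{4K\Lambda}}\ge\frac{B}{48\sqrt{128}}\sqrt{\frac{dH^3K}{n\Lambda}} .$$
This implies the stated bound. When $m<2^d$, take $n=\max\{7,\lceil\log_2(m+1)\rceil\}$. ∎

### A.4 Proof of Corollary 6

Given Theorems 2, 3 and 5, it remains to show that every algorithm has worst-case regret $\Omega(dH\sqrt K)$.

Let the first action be any $x\in\mathbb B^d$, with feature $x$. All later features are zero. Pay 1 at each later step if the first observation is positive. For $\|\theta\|\le1$, the gap of action $x$ is at least $(H-1)\Phi'(1)(\|\theta\|-\theta^\top x)$.

By [LS20, Theorem 24.2], for $d\le2K$, every algorithm for the linear bandit on $\mathbb B^d$ with standard Gaussian noise has regret at least $d\sqrt K/(16\sqrt3)$ for some $\theta$ with $\|\theta\|^2=d^2/(48K)$. Since $K\ge d^2$, this parameter is admissible. ∎

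## B Regret analysis: upper bound

Write $z_k=\hat\theta_k-\theta^\star$, $X_k=\operatorname{tr}(\bar G_k^{-1}\Gamma_k)$ and $\gamma=4\kappa d\iota$. Let $\mathbb E_k$ denote expectation given the history, $s_1^k$ and $\pi_k$. Since $\det(I+Q)\ge1+\operatorname{tr}Q$ for $Q\succeq0$,
$$\sum_{k=1}^K\log(1+X_k)\le\log\frac{\det\bar G_{K+1}}{\det\bar G_1}\le d\iota.\tag{7}$$

### B.1 Concentration

**Lemma 11.** With probability at least $1-1/K$, we have $\|z_k\|_{\bar G_k}^2\le2\gamma$ for all $k\le K$. Moreover, the quantities $\varepsilon_k=\mathbb E_k\min\{1,\kappa\|z_k\|^2_{\Gamma_k}\}$ satisfy $\mathbb E\sum_k\varepsilon_k\le9\kappa\gamma$.

*Proof.* Let $\zeta_k=\nabla\ell_k(\theta^\star)$. Applying the upper Hessian bound one step at a time gives, for each fixed $v$,
$$\mathbb E_k\exp\Big(\frac{1}{2\kappa}\Big(-v^\top\zeta_k-\frac14\|v\|^2_{\Gamma_k}\Big)\Big)\le1 .$$
Integrate over $v\sim\mathcal N(z_k,4\kappa\bar G_k^{-1})$. With
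$$Y_k=\max_v\Big\{-v^\top\zeta_k-\frac14\|v\|_{\Gamma_k}^2-\frac14\|v-z_k\|^2_{\bar G_k}\Big\},$$
the Gaussian integral gives $\mathbb E_k\big[e^{Y_k/(2\kappa)}(\det\bar G_k/\det\bar G_{k+1})^{1/2}\big]\le1$. The product of these variables is a nonnegative supermartingale. By Ville's inequality and (7), with probability at least $1-1/K$,
$$\sum_{t\le k}Y_t\le\kappa d\iota+2\kappa\log K\qquad\text{for all }k\le K.\tag{8}$$

Let $\Psi_k=\mathcal L_k(\theta^\star)-\mathcal L_k(\hat\theta_k)$. Then $\Psi_1\le d/2$, and strong convexity gives $\Psi_k\ge\frac12\|z_k\|^2_{\bar G_k}$. Put $\Xi_k=\|z_{k+1}-z_k\|^2_{\bar G_k}+\|z_{k+1}\|_{\Gamma_k}^2$. Apply the lower Hessian bound to $\mathcal L_k$ at $\hat\theta_k$ and to $\ell_k$ at $\theta^\star$. This yields
$$\Psi_{k+1}\le\Psi_k-\zeta_k^\top z_{k+1}-\tfrac12\Xi_k\le\Psi_k+Y_k-\tfrac14\Xi_k .$$
On the event (8), we obtain $\Psi_{k+1}+\frac14\sum_{t\le k}\Xi_t\le\gamma$. This proves the first claim.

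If $X_k\le1$, then $\Gamma_k\preceq\bar G_k$, and so $\|z_k\|^2_{\Gamma_k}\le2\Xi_k$. By (7), at most $d\iota/\log2\le\gamma/2$ episodes have $X_k>1$. Thus, on the event (8),
$$\sum_k\min\{1,\kappa\|z_k\|_{\Gamma_k}^2\}\le8\kappa\gamma+\gamma/2 .$$
The complement of that event contributes at most 1 to the expectation. ∎

### B.2 Change of measure

**Lemma 12.** Fix a policy and an initial state. Let $\mathbb P,\mathbb Q$ be the trajectory laws under $\theta,\theta'$. Let $\tau\in\{1,\dots,H+1\}$ be such that $\{\tau\le h\}$ is determined by $(s_1,a_1,\dots,s_h,a_h)$ for $h\le H$. Put
$$q=\mathbb P(\tau\le H),\qquad\mathsf k=\frac\kappa2\,\mathbb E_{\mathbb P}\sum_{h<\tau}\|\theta-\theta'\|^2_{G_{s_h,a_h}} .$$
For every trajectory function $g$ with values in $[0,1]$,
$$\mathbb E_{\mathbb Q}g\le\mathbb E_{\mathbb P}g+q+\sqrt{\mathsf k/2},\qquad\mathbb E_{\mathbb Q}g\le2(\mathbb E_{\mathbb P}g+q+\mathsf k).$$

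*Proof.* Let $\mathbb M$ use $\theta'$ at steps $h<\tau$ and $\theta$ afterwards. The chain rule gives $\mathrm{KL}(\mathbb P\|\mathbb M)\le\mathsf k$.

Put $\tilde g=\max\{g,\mathbf 1_{\tau\le H}\}$. The laws $\mathbb M$ and $\mathbb Q$ agree on $\{\tau=H+1\}$, and $\tilde g=1$ elsewhere. Hence $\mathbb E_{\mathbb Q}g\le\mathbb E_{\mathbb Q}\tilde g=\mathbb E_{\mathbb M}\tilde g$. Also $\mathbb E_{\mathbb P}\tilde g\le\mathbb E_{\mathbb P}g+q$.

Pinsker's inequality gives the first bound. For the second, let $L=d\mathbb M/d\mathbb P$ and integrate
$$L\tilde g\le2\tilde g+(L-2)_+\le2\tilde g+2(L-1-\log L)$$
under $\mathbb P$. ∎

### B.3 Proof of Theorem 2

In episode $k$, write $x_h=\operatorname{tr}(\bar G_k^{-1}G_{s_h,a_h})\le B^2/d$, and let $W_k$ be the total bonus of a trajectory. Then
$$0\le W_k\le\bar W:=\min\{\lambda HB^2/d,\ CH\}.$$
Hats denote values and expectations under $\hat\theta_k$.

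**Approximate optimism.** Suppose $\|z_k\|^2_{\bar G_k}\le2\gamma$, so that $\|z_k\|^2_{G_{s_h,a_h}}\le2\gamma x_h$. Apply Lemma 12 to $\pi^\star$, with $\theta=\hat\theta_k$ and $\theta'=\theta^\star$. Let $\tau$ be the first step with $\lambda x_h\ge C$, or $H+1$ if there is none. With $S=\hat{\mathbb E}^{\pi^\star}\sum_{h<\tau}x_h$,
$$V^\star-\hat V^{\pi^\star}\le Hq+H\sqrt{\kappa\gamma S/2}\le Hq+\lambda S+\frac{\kappa\gamma H^2}{8\lambda}\le\hat{\mathbb E}^{\pi^\star}W_k+\frac{\kappa\gamma H^2}{8\lambda}.$$
The planner maximizes $\hat V^\pi+\hat{\mathbb E}^\pi W_k$, so
$$V^\star\le\hat V^{\pi_k}+\hat{\mathbb E}^{\pi_k}W_k+\frac{\kappa\gamma H^2}{8\lambda}.\tag{9}$$

**Transfer to the true model.** Apply Lemma 12 to $\pi_k$, now with $\theta=\theta^\star$ and $\theta'=\hat\theta_k$. Let $\tau$ be the first step at which the running sum of $\kappa\|z_k\|^2_{G_{s_h,a_h}}$ exceeds 1, or $H+1$ if there is none. Then $q\le\varepsilon_k$ and $\mathsf k\le\varepsilon_k/2$. Therefore
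$$\hat V^{\pi_k}-V^{\pi_k}\le\tfrac32H\sqrt{\varepsilon_k},\qquad\hat{\mathbb E}^{\pi_k}W_k\le2\mathbb E_kW_k+3\bar W\varepsilon_k.\tag{10}$$

**Summation.** The inequality $t\le(1+t)\log(1+t)$ gives, along the realized trajectory,
$$W_k\le\min\{\lambda X_k,\bar W\}\le(\lambda+\bar W)\log(1+X_k).$$
Combining (7), (9), (10), Lemma 11 and Cauchy–Schwarz,
$$\mathcal R(K)\le H+\frac{\kappa\gamma H^2K}{8\lambda}+2(\lambda+\bar W)d\iota+27\kappa\gamma\bar W+\frac92H\sqrt{\kappa\gamma K}.$$
In case (a), both $H^2K/\lambda$ and $\lambda+\bar W$ equal $H\sqrt{K(1+HB^2/d)}$. In case (b), $H^2K/\lambda=\lambda=H\sqrt K$ and $\bar W\le H^2$. Substituting $\gamma=4\kappa d\iota$ proves both bounds. ∎

## C Technical results

### C.1 Proof of Lemma 9

Let $\mathcal X$ be a finite $(\epsilon/3)$-net of the unit sphere. For a symmetric matrix $Q$ of operator norm one and $x\in\mathcal X$, put
$$c_Q(x)=\big(3-3\|Qx-x\|/\epsilon\big)_+ .$$
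Let $\mu_Q$ give mass $c_Q(x)/\max\{1,\sum_{x'}c_Q(x')\}$ to each $x\in\mathcal X$, and its remaining mass to $0$.

These masses are continuous in $Q$. Hence so is $Q\mapsto(\int w_i\,d\mu_Q)_{i\le m}$ for a basis $(w_i)$ of $\mathcal W$, even if the $w_i$ are discontinuous. Radial projection identifies the set of such $Q$ with the sphere $S^{D-1}$ and preserves antipodes. Since $m\le D-1$, the Borsuk–Ulam theorem gives a $Q$ for which $\mu_Q$ and $\mu_{-Q}$ are twins.

Replacing $Q$ by $-Q$ if needed, assume that 1 is an eigenvalue of $Q$. A net point nearest to a corresponding unit eigenvector has $\|Qx-x\|\le2\epsilon/3$, so $c_Q(x)\ge1$. Thus $\mu_Q$ has no mass at $0$.

Finally, for $x\in\operatorname{supp}\mu_Q$ and nonzero $x'\in\operatorname{supp}\mu_{-Q}$,
$$2|x^\top x'|=\big|(x-Qx)^\top x'+x^\top(x'+Qx')\big|\le2\epsilon .$$
Take $\mu=\mu_Q$ and $\nu=\mu_{-Q}$. ∎

### C.2 Proof of Lemma 10

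Let $\mathcal V$ be the span of $\mathcal W$ and the constants. Let $\omega$ be the uniform probability measure on $\mathbb B^n$, and let $\|\cdot\|$ denote the norm of $L^2(\omega)$. The volume $v_n$ of the ball is at least $(2/\sqrt n)^n$, the volume of the inscribed cube.

**A smooth direction.** Put $\hat w(\xi)=\int w(x)e^{-i\xi^\top x}d\omega(x)$. For a uniform unit vector $u$, Plancherel's theorem and polar coordinates give
$$\mathbb E_u\int_{\mathbb R}|\hat w(tu)|^2|t|^{n-1}dt=\frac{2(2\pi)^n}{nv_n^2}\|w\|^2\le\frac2n\Big(\frac{\pi n}2\Big)^n\|w\|^2 .$$
Sum this over an orthonormal basis of the image of $\mathcal V$ in $L^2(\omega)$, and set $t_0=\frac{\pi n}2(m+1)^{1/n}$. The sum is at most its mean on a set of directions $u$ of positive measure. By Cauchy–Schwarz, those directions satisfy
$$\int_{\mathbb R}|\hat w(tu)|^2|t|^{n-1}dt\le\frac2n\,t_0^n\|w\|^2\qquad\text{for all }w\in\mathcal V .$$
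Use $|\hat w|\le\|w\|$ on $|t|\le t_0$, and Cauchy–Schwarz on $|t|>t_0$. Since $n\ge7$,
$$\int_{\mathbb R}t^2|\hat w(tu)|\,dt\le\Big(\frac23+\frac2{\sqrt{n(n-6)}}\Big)t_0^3\|w\|\le\frac32t_0^3\|w\| .$$
The image of the signed measure $w\,d\omega$ under $x\mapsto u^\top x$ has Fourier transform $\hat w(tu)$. By Fourier inversion it has a $C^2$ density $R_w$, and
$$\sup|R_w''|\le\frac{3t_0^3}{4\pi}\|w\|\le\Lambda\|w\|.\tag{11}$$

**Three slices.** Let $\sigma_s$ be $(n-1)$-dimensional Lebesgue measure on $\{x\in\mathbb B^n:u^\top x=s\}$, divided by $v_n$. We can choose $u$ so that, in addition,
$$\int w\,d\sigma_s=R_w(s)\qquad\text{for }w\in\mathcal V\text{ and }s\in\{0,\epsilon,-\epsilon\}.\tag{12}$$
To see this, extend a basis of $\mathcal V$ by zero and mollify it. The mollifications converge boundedly outside a Lebesgue-null set. For fixed $s$, the average over $u$ of the hyperplane measures is absolutely continuous. So for almost every $u$, all three hyperplanes meet that null set in measure zero. The normalized hyperplane integrals of the mollifications therefore converge to $\int w\,d\sigma_s$. They are also mollifications of the continuous function $R_w$, so they converge to $R_w(s)$. This proves (12).

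**The twins.** By (11) and (12),
$$\Big|\int w\,d(\sigma_\epsilon+\sigma_{-\epsilon}-2\sigma_0)\Big|\le\Lambda\epsilon^2\|w\|\qquad\text{for all }w\in\mathcal V .$$
By Riesz representation, this functional equals $w\mapsto\int wg\,d\omega$ for some $g\in\mathcal V$ with $\int|g|\,d\omega\le\|g\|\le\Lambda\epsilon^2$. The positive measures
$$\sigma_\epsilon+\sigma_{-\epsilon}+g_-\,\omega\qquad\text{and}\qquad2\sigma_0+g_+\,\omega$$
thus agree on $\mathcal V$. In particular they have the same total mass.

That mass is at least 1. Indeed, $s\mapsto\sigma_s(\mathbb B^n)$ is a probability density on $[-1,1]$ with its maximum at $0$, so $\sigma_0(\mathbb B^n)\ge1/2$. Dividing both measures by their common mass gives the required $\mu$ and $\nu$. ∎
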